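\documentclass[english]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{xspace}

\newcommand{\REOPT}{\textsc{ReOpt}\xspace}
\newcommand{\PDPINSERT}{\textsc{Pdp-Insert}\xspace}
\newcommand{\sched}{\mathcal{S}}

\title{A Short Proof of the Approximation Factor\\ of ReOpt with Exact Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The operator of a carsharing system must regularly bring cars from stations with a surplus to stations with a shortage.
In the Static Relocation Problem, this is done by convoys of at most $L$ cars, and the total distance driven is to be minimized.
The algorithm \REOPT first matches surplus cars to shortages and then routes the resulting requests.
Bsaybes, Krumke, Quilliot, Wagler and Wegener showed that it loses a factor of at most $L+1$ when the drivers return to their own depots.
Their analysis assumes a sufficiently large time horizon and an optimal routing of the requests.
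Under the same assumptions, we derive this factor from a single Eulerian multigraph.
The argument covers symmetric and asymmetric distances and any number of depots at once.
For symmetric distances and drivers who may finish at any depot, it improves their factor $2(L+1)$ to $2L$.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Customers of a one-way carsharing system need not return a car to the station where they took it.
Over a day, some stations therefore fill up while others run empty.
The \emph{Static Relocation Problem} asks for driver tours of minimum total length that restore a prescribed distribution of the cars, where a driver can lead a convoy of up to $L$ cars.

With one driver and symmetric distances, this is essentially the $k$-delivery traveling salesman problem, which has polynomial-time constant-factor approximations~\cite{CM,CKR,HZ}.
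A natural strategy for the general problem is to fix the destination of every car by a minimum-weight matching, and to plan the tours afterwards.
The algorithm \REOPT~\cite{KQWW,BKQWW} works in this way.
The main theorem of Bsaybes et al.~\cite{BKQWW} bounds its approximation factor by $L+1$ for one depot, even for asymmetric distances.
The time horizon is assumed to be large enough, and the proof takes the matched requests to be routed optimally.
Quilliot et al.~\cite{QDSW} later gave an approximation analysis of such strategies in a more general cost model.\footnote{As we recall it, that analysis also contains the ratio $L+1$ and shows it to be tight. We were not able to check this against the full text, and we use nothing from it.}

In this paper, we give a short proof of the theorem under the same two assumptions.
The proof in~\cite{BKQWW} builds a new tour by walking along an optimal one, and then bounds how often each move of the optimal tour is used.
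It takes four lemmas and three claims for one depot, and two more lemmas and a second construction for several depots.
One of those claims observes that the number of uses of a move plus its load is constant along the tour.
We turn this observation into a definition: we \emph{prescribe} that a move with load $x$ is used $L+1-x$ times, and let Euler's theorem supply the tours.
No traversal then has to be analyzed, and the numbers of drivers and depots play no role.

Our two other ingredients are standard, and we include their proofs.
Bounding a matching by the distance traveled by the cars is usual for the $k$-delivery problem, see, e.g.,~\cite{CM,CKR} and~\cite[Lemma~6]{HZ}.
Completing request arcs to an Eulerian graph goes back at least to work on the stacker crane problem~\cite{FHK}.
For one driver and symmetric distances, the factor $L+1$ also follows by combining two facts recorded in~\cite[proof of Theorem~1]{HZ}: the matching costs at most $L/2$ times the optimum, and each request can be served by a round trip.
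Both facts rely on symmetry, which our proof of this factor does not need.

In Section~\ref{sec:model}, we fix the model, and in Section~\ref{sec:reopt} we recall \REOPT.
Section~\ref{sec:factors} contains the proofs of the approximation factors.
We close in Section~\ref{sec:conclusion} with a summary, and explain why the assumption of optimal routing cannot simply be dropped.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem description and model}
\label{sec:model}

We use the model of~\cite{BKQWW}.
The stations and depots form a finite set $V$.
The distances $d(v,v')\geq 0$ satisfy $d(v,v)=0$ and the triangle inequality, but need not be symmetric.
Station $v$ holds $z^0_v$ cars at the start and must hold $z^T_v$ cars at the end, where both numbers lie between $0$ and the capacity of $v$.
We put
\[
  b_v = z^0_v - z^T_v ,
\]
and require $\sum_v b_v=0$.
Station $v$ is \emph{overfull} if $b_v>0$ and \emph{underfull} if $b_v<0$.

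There are $k\geq 1$ drivers, each with a given home depot, and an integer convoy capacity $L\geq 1$.
A \emph{move} $m$ takes a driver from a point $v$ to a point $v'$ with a \emph{load} of $x_m\in\{0,\dots,L\}$ cars; its length is $d(m)=d(v,v')$.
A \emph{tour} is a sequence of consecutive moves from the driver's home depot to some depot.
At each stop, the driver may pick up or drop cars, and the convoy is empty at the beginning and at the end.

A \emph{transportation schedule} $\sched$ consists of one tour per driver, possibly without moves.
At each station $v$, the pickups minus the drops must total $b_v$, and the number of parked cars must always lie between $0$ and the capacity.
Since convoys begin and end empty, every schedule satisfies
\begin{equation}\label{eq:cars}
  \sum_{m \text{ leaves } v} x_m \;-\; \sum_{m \text{ enters } v} x_m \;=\; b_v
  \qquad\text{for all } v\in V .
\end{equation}
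Its \emph{total tour length} is $\ell(\sched)=\sum_m d(m)$.
A schedule is \emph{non-preemptive} if cars are picked up only at overfull stations and dropped only at underfull ones.
It is a schedule \emph{with backhaul} if every driver finishes at home.

\begin{problem}[Static Relocation Problem]
Find a non-preemptive transportation schedule of minimum total tour length.
In the problem \emph{with backhaul}, every driver must finish at home.
In the problem \emph{without backhaul}, a driver may finish at any depot.
\end{problem}

For a single depot, the two problems are the same.
As in~\cite[Section~5]{BKQWW}, the time horizon is assumed throughout to be large enough, so that it does not restrict the tours.

We will work with directed multigraphs $H$ on $V$.
The length $d(H)$ is the sum of the lengths of all arcs, counted with multiplicity.
The \emph{excess} of a node is its outdegree minus its indegree.
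Components are taken without regard to the directions of the arcs.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The algorithm \REOPT}
\label{sec:reopt}

Let $p_v=|b_v|$.
We view a \emph{perfect $p$-matching} as a multigraph $P$ whose arcs lead from overfull to underfull stations, and in which every node $v$ has excess $b_v$.
Each arc is a \emph{transport request} for one car.
A schedule \emph{serves} $P$ if it carries one car from the tail to the head of every arc of $P$.
The algorithm has three steps.

\begin{description}
\item[First step (matching).] Compute a perfect $p$-matching $P$ of minimum length.
\item[Second step (routing).] Solve the resulting Pickup and Delivery Problem, i.e., look for a shortest non-preemptive schedule with backhaul that serves $P$.
\item[Third step (reoptimization).] In each of $\Delta$ rounds, withdraw $N$ requests, rematch their stations, and insert the new requests into the tours. Return the shortest schedule seen, including that of the second step.
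\end{description}

We speak of \emph{\REOPT with exact routing} if the second step is solved optimally.
This is the version analyzed in~\cite{BKQWW}: the proof of Theorem~3 there bounds the length of an optimal tour $\Gamma^p$ serving the matched requests.
The description and implementation of \REOPT in~\cite{BKQWW} use an insertion heuristic, \PDPINSERT, for this step.
With that heuristic, the worst-case guarantee fails (Remark~\ref{rem:insert}).

The third step never makes the result worse.
To bound the output of \REOPT with exact routing, it is thus enough to exhibit one short non-preemptive schedule with backhaul that serves $P$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Approximation factors}
\label{sec:factors}

We first treat the problem with backhaul, which includes the case of a single depot, and then the symmetric problem without backhaul.
In both parts, $P$ denotes the matching from the first step.

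\subsection{Single depot, and multiple depots with backhaul}

The following statement comprises Theorems~2, 3 and~4 of~\cite{BKQWW}.

\begin{theorem}\label{thm:main}
Consider the Static Relocation Problem with backhaul and a sufficiently large time horizon.
For any number of drivers and depots, and for symmetric as well as asymmetric distances, \REOPT with exact routing returns a non-preemptive schedule of length at most $L+1$ times the optimum.
\end{theorem}

We prepare the proof with two lemmas.
The first compares $P$ with the distance that the cars travel in a schedule, and the second turns an Eulerian multigraph into tours.

\begin{lemma}\label{lem:matching}
Every transportation schedule satisfies $d(P)\leq\sum_m x_m\, d(m)$, where the sum runs over its moves.
\end{lemma}

\begin{proof}
Form a multigraph with $x_m$ copies of every move $m$.
By~\eqref{eq:cars}, each node $v$ has excess $b_v$.
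As long as some node has positive excess, walk from it along unused arcs until no unused arc leaves the current node.
This can only happen at a node of negative excess.
Delete the arcs of the walk.
The excesses of its two ends move one unit towards zero, and no other excess changes.

As the excesses sum to zero, they all vanish in the end.
So if we replace each deleted walk by one arc from its first to its last node, we obtain a perfect $p$-matching.
By the triangle inequality, its length is at most $\sum_m x_m\,d(m)$, and $P$ is no longer.
\qed
\end{proof}

\begin{lemma}\label{lem:euler}
Let $H$ be a multigraph containing $P$ such that
\begin{enumerate}
\item[(i)] every node has excess zero, and
\item[(ii)] every overfull station lies in the same component as the home depot of some driver.
\end{enumerate}
Then $P$ is served by a non-preemptive schedule with backhaul of length at most $d(H)$.
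\end{lemma}

\begin{proof}
For each component that contains an arc of $P$, choose by~(ii) a driver whose home depot lies in it.
All other drivers stay at home.
By~(i) and Euler's theorem, the component has a closed directed walk from this depot that uses each of its arcs exactly once.
The driver follows this walk, carrying one car along each arc of $P$ and no car along the other arcs.

The loads are at most $1\leq L$.
The number of cars at each station $v$ changes monotonically from $z^0_v$ to $z^T_v$, and so stays feasible.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\sched^*$ be an optimal schedule.
Let $H$ consist of
\[
  \text{the arcs of } P
  \quad\text{and}\quad
  L+1-x_m \text{ copies of every move } m \text{ of } \sched^* .
\]
The tours of $\sched^*$ are closed, so $L+1$ copies of every move give excess zero at each node $v$.
Removing $x_m$ copies of every move $m$ changes this excess by $-b_v$, by~\eqref{eq:cars}, and adding $P$ changes it by $+b_v$.
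This proves~(i).

Since $x_m\leq L$, every move of $\sched^*$ occurs in $H$ at least once.
Each overfull station is visited by a tour of $\sched^*$, so (ii) holds as well.

Finally, Lemma~\ref{lem:matching} gives
\[
  d(H) \;=\; (L+1)\,\ell(\sched^*) \;-\; \sum_m x_m\,d(m) \;+\; d(P)
  \;\leq\; (L+1)\,\ell(\sched^*) .
\]
By Lemma~\ref{lem:euler}, the second step finds a schedule of at most this length, and the third step does not increase it.
\qed
\end{proof}

\begin{example}
Let $L=2$, and let $\sched^*$ be the tour $v_D\to u\to v\to w\to v_D$ with loads $0,2,1,0$.
Then $P$ consists of $(u,v)$ and $(u,w)$, and the four moves occur $3,1,2,3$ times in $H$.
Writing $\Rightarrow$ for the arcs of $P$, one Euler tour of $H$ is
\[
  v_D\to u\Rightarrow v\to w\to v_D\to u\Rightarrow w\to v_D\to u\to v\to w\to v_D .
\]
\end{example}

\subsection{Multiple depots without backhaul}

If the drivers may finish at any depot, the tours of an optimal schedule need not be closed.
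For asymmetric distances, \REOPT then has no finite approximation factor~\cite[Section~5.2]{BKQWW}.
For symmetric distances, Theorem~5 of~\cite{BKQWW} gives the factor $2(L+1)$.
A different choice of multiplicities improves on it.

\begin{theorem}\label{thm:open}
Consider the Static Relocation Problem without backhaul, with symmetric distances and a sufficiently large time horizon.
Then \REOPT with exact routing returns a non-preemptive schedule of length at most $2L$ times the optimum.
\end{theorem}

\begin{proof}
Let $\sched^*$ be an optimal schedule.
Let $H$ consist of $P$ and, for every move $m$ of $\sched^*$, of $L-x_m$ copies of $m$ and $L$ copies of its reverse.
Taking every move $L$ times in both directions gives excess zero everywhere, so (i) follows as before.
The reversed moves ensure~(ii), because $L\geq 1$.
By symmetry and Lemma~\ref{lem:matching},
\[
  d(H) \;=\; 2L\,\ell(\sched^*) \;-\; \sum_m x_m\,d(m) \;+\; d(P)
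  \;\leq\; 2L\,\ell(\sched^*) ,
\]
and Lemma~\ref{lem:euler} applies.
\qed
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}
\label{sec:conclusion}

We obtained the approximation factors of \REOPT with exact routing by adding the matching to suitably many copies of the moves of an optimal schedule.
Table~\ref{tab:summary} lists the results.

\begin{table}[ht]
\centering
\caption{Approximation factors of \REOPT with exact routing and a sufficiently large time horizon.}
\label{tab:summary}
\begin{tabular}{l|l|c|c}
depots & distances & in \cite{BKQWW} & here \\ \hline
single & symmetric or asymmetric & $L+1$ & $L+1$ \\
multiple, with backhaul & symmetric or asymmetric & $L+1$ & $L+1$ \\
multiple, without backhaul & symmetric & $2(L+1)$ & $2L$
\end{tabular}
\end{table}

The proofs show slightly more.
They never use that $\sched^*$ is non-preemptive, so the factors also hold against the best preemptive schedule.
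They remain valid if the second step optimizes only over schedules that move one car at a time.
If that step is solved within a factor $\rho$ of its optimum, the factors are multiplied by $\rho$.
Some assumption on the routing is needed, however, as the following remark shows.
It is not used in the proofs above.

\begin{remark}\label{rem:insert}
The heuristic \PDPINSERT inserts the requests one by one at a cheapest feasible position, in random order if they share no stations.
Fix any $N$, $\Delta$ and $c$.
If this heuristic is used for routing, some run of \REOPT exceeds $c$ times the optimum on a symmetric instance with one depot and $k=L=1$.

To see this, we use a result of Bafna, Kalyanasundaram and Pruhs~\cite{BKP}: for every $c$, there are points $q_0,\dots,q_n$ in the Euclidean plane such that inserting them in this order, each at a cheapest position, yields a traveling salesman tour $Q$ longer than $c$ times the optimal length $\tau$.
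Place the depot at $q_0$.
At every other $q_i$, place $r=N\Delta+1$ stations with $b_v=1$ and $r$ stations with $b_v=-1$.
Let the distance between distinct elements of $V$ be their Euclidean distance plus $\varepsilon>0$.
The optimum is then at most $\tau+(2nr+1)\varepsilon$, and $P$ pairs only stations at the same point.

As $L=1$, each drop directly follows its pickup, so a tour serving $s\geq1$ requests has its Euclidean length plus $(2s+1)\varepsilon$.
Hence \PDPINSERT may first insert one request at each of $q_1,\dots,q_n$, reproducing $Q$, and then put every other request next to one at the same point.
The third step withdraws at most $N\Delta<r$ requests in total.
So at each of $q_1,\dots,q_n$ some request is never withdrawn, and these requests keep their order.
By the triangle inequality, every schedule seen is at least as long as $Q$.
For small $\varepsilon$, this is more than $c$ times the optimum.
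\end{remark}

Our construction may give all the work to a few drivers.
It therefore says nothing about instances with a tight time horizon, for which a comparable guarantee would be of interest.

\end{document}
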